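\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\thit}{t_{\rm hit}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{When Can Walkman Find an Equilibrium?\\ Random-Walk ADMM for Games and Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walkman is a form of ADMM in which one token follows a random walk through a network. Ordinary ADMM solves convex--concave games and monotone inclusions as well as minimization problems, with any penalty parameter. We determine the walks on which Walkman does the same.

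For a doubly stochastic walk, the answer is: exactly when its hitting times are symmetric. We also give the exact criterion for an arbitrary irreducible walk. When it holds, as for the simple random walk on any vertex-transitive graph, Walkman converges almost surely for every penalty, however slowly the walk mixes. When it fails, as for every walk on a network of three or more agents that has a leaf, each penalty admits a strongly monotone affine problem on which Walkman diverges exponentially with probability one. The obstruction extends to all linear methods whose token is a running sum of local contributions.

For every reversible walk, we remove the obstruction by giving each agent a lag, and we show that these lags are the only possible ones. The resulting method stores one vector per agent and converges for every penalty. On symmetric walks it solves $\mu$-strongly monotone, $L$-Lipschitz problems with $O\big((\thit+\frac L\mu\sqrt{\thit\trel})\ln\frac1\epsilon\big)$ communications, where $\thit$ and $\trel$ are the hitting and relaxation times.
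\end{abstract}

\section{Introduction}
Let $n\ge2$ agents form the node set $V$ of a network. Agent $i$ holds a maximal monotone operator $A_i$ on $\RR^p$, and the common task is to
\begin{equation}\label{eq:prob}
\text{find } x\in\RR^p \text{ such that}\quad 0\in\sum_{i=1}^nA_i(x).
\end{equation}
Taking $A_i=\partial f_i$ gives convex consensus optimization. Taking $A_i(v,w)=(\nabla_vf_i,-\nabla_wf_i)$ with $f_i$ convex--concave gives the game $\min_v\max_w\sum_if_i(v,w)$. Constraints and convex regularizers can be included in the $A_i$. A \emph{solution pair} consists of a point $x^\star$ and vectors $z_i^\star\in A_i(x^\star)$ with $\sum_iz_i^\star=0$.

The Walkman algorithm of Mao, Yuan, Hu, Gu, Sayed and Yin \cite{walkman} accesses $f_i$ through its proximal map, so it applies to \eqref{eq:prob} without change.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Walkman \cite{walkman}.} Choose a penalty $\beta>0$ and vectors $y_i^0,z_i^0$, for example zero. Write $s_i^k=y_i^k-z_i^k/\beta$ and set $x^0=\frac1n\sum_is_i^0$. At iteration $k$, the agent $i=i_k$ that holds the token $x^k$ computes
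\begin{equation}\label{eq:walkman}
y_i^{k+1}=(I+A_i/\beta)^{-1}(x^k+z_i^k/\beta),\qquad
z_i^{k+1}=z_i^k+\beta(x^k-y_i^{k+1}),\qquad
x^{k+1}=x^k+\tfrac1n(s_i^{k+1}-s_i^k),
\end{equation}
and sends $x^{k+1}$ to agent $i_{k+1}$. The other agents keep their variables.
\smallskip\hrule\medskip

We ask: \emph{for which random walks $(i_k)$ does Algorithm 1 solve every problem \eqref{eq:prob}?}

\subsection{The literature}
Synchronous ADMM is an instance of Douglas--Rachford splitting, which solves \eqref{eq:prob} for every $\beta>0$ \cite{lions,eckstein}. This remains true if one agent is activated at a time, independently of the past \cite{iutzeler,combettes}. Those proofs average over the active agent at each step. That averaging is unavailable when the next agent must be a neighbor of the current one.

Work on random walks has concentrated on minimization. Mao et al.\ \cite{walkman} use descent of the augmented Lagrangian, for smooth objectives and a large penalty. Shah and Avrachenkov \cite{shah} study a Markov-sampled ADMM in which the active agent consults all its neighbors. Hendrikx \cite{hendrikx} analyzes token methods on the complete graph and reaches other graphs by letting the token mix between updates. Even \cite{even} and Powell and Lyu \cite{powell} obtain rates in terms of hitting times for Markov-sampled SAG and MISO. These analyses rely on an objective function, which \eqref{eq:prob} lacks. Variational inequalities with Markovian noise are treated in \cite{beznosikov}, with sublinear rates when the noise persists at the solution. We know of no earlier convergence or divergence theorem for Walkman on games.

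Several of our tools are standard. Correcting a Lyapunov function by the solution of a Poisson equation is classical \cite{bmp}. The last step of our convergence proof follows \cite{iutzeler,combettes}. Walks with symmetric hitting times have been studied for their own sake \cite{aldous,georgakopoulos}. Our Algorithm 2 is a damped version of the proximal Finito method \cite{finito}; the choice of damping and the analysis are new.

\subsection{Contribution}
\begin{assumption}\label{as:chain}
The walk $(i_k)$ is an irreducible Markov chain on $V$, with transition matrix $P$ and stationary distribution $\pi$.
\end{assumption}
This assumption is in force throughout, and periodic chains are allowed. Let $H_{ij}$ be the expected number of steps from $i$ to $j$, with $H_{ii}=0$, and let $\thit=\max_{i,j}H_{ij}$. For symmetric $P$, let $\trel=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of $P$.

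\begin{definition}
The walk is \emph{balanced} if it is reversible and the number
\begin{equation}\label{eq:chi}
\chi_i=\sum_{j=1}^n(H_{ij}+H_{ji})-\frac{n-2}{\pi_i}
\end{equation}
is the same for all agents $i$.
\end{definition}
A doubly stochastic walk is balanced if and only if $H_{ij}=H_{ji}$ for all $i,j$ (Lemma \ref{lm:balance}). Our results are as follows.
\begin{enumerate}
\item \emph{Walkman solves all monotone problems if and only if its walk is balanced.} On a balanced walk it converges almost surely for every penalty (Theorem \ref{th:conv}). On any other walk, and for any penalty, it diverges almost surely on some strongly monotone affine problem of dimension at most four (Theorem \ref{th:div}).
\item On every reversible walk, a variant with agent-dependent lags solves all monotone problems for every penalty (Theorem \ref{th:lag}).
\item Within a general class of linear running-sum methods, neither result extends to more walks. If the agents share one rule and $P$ is doubly stochastic, symmetric hitting times are necessary. If each agent has its own rule, reversibility is necessary (Theorem \ref{th:class}).
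\item Both algorithms converge linearly on strongly monotone Lipschitz problems (Theorem \ref{th:rate}), with the costs in Table \ref{tb:cost}.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c}
\textbf{Algorithm}&\textbf{Communications per digit of accuracy}\\\hline\hline
Walkman, bound stated in \cite{walkman} (least squares, conditioning suppressed)&$O(n\ln^3(n)\,\trel^2)$\\\hline
Douglas--Rachford \cite{giselsson}, each iteration charged one cover time $t_{\rm cov}$&$O(t_{\rm cov}\sqrt Q)$\\\hline
Point-SAGA \cite{pointsaga,luo}, each independent sample charged $\trel$ steps&$O(\trel(n+\sqrt{nQ}))$\\\hline
Walkman on a balanced walk (this paper)&$O(\thit\sqrt Q)$\\\hline
Lagged Walkman (this paper)&$O(\thit+\sqrt{Q\,\thit\trel})$\\\hline
\end{tabular}
\caption{Costs for symmetric $P$ when every $A_i$ is $\mu$-strongly monotone and $L$-Lipschitz. Here $Q=(L/\mu)^2$ in general, and $Q=L/\mu$ for gradients.}\label{tb:cost}
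\end{table}

\subsection{Discussion}
The criterion has a simple interpretation. Each agent's contribution to the token is out of date, and $\chi_i$ measures by how much. For linear operators, the slow motion of the token resembles $T\dot x=-\frac1{n\beta}\sum_iA_ix$, where the inertia $T$ contains a multiple of $\sum_i\chi_iA_i$. In a bilinear game the $A_i$ are skew, and the motion should be a rotation. Unequal $\chi_i$ give $T$ a skew part, which can turn the rotation into an outward spiral. Irreversibility has the same effect through the commutators $A_iA_j-A_jA_i$. Section \ref{sc:div} makes this exact. The mixing time plays no role in the criterion.

Our results have some limits. We do not treat the separate proximal step that \cite{walkman} allows for a shared regularizer. The linear rates require every $A_i$ to be strongly monotone. The lags depend on the walk. Finally, the divergence results do not concern methods that carry a second vector and synchronize once per cover of the network, as in the second row of Table \ref{tb:cost}.

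Section \ref{sc:derive} derives an energy identity and, from it, the lagged method. Sections \ref{sc:conv} and \ref{sc:div} prove convergence and divergence. Section \ref{sc:rate} gives linear rates, and Section \ref{sc:comm} applies the results to specific networks.

\section{Derivation of the Energy Identity and Lagged Walkman}\label{sc:derive}
Put $h_i=1/(n\pi_i)$ and $\mathcal L=\mathrm{diag}(n\pi)(I-P)$. This matrix has rank $n-1$, and its row and column sums vanish. Its pseudoinverse $Z$ therefore satisfies $Z\one=Z\tran\one=0$ and $\mathcal LZ=Z\mathcal L=I-\frac1n\one\one\tran$. For a family $v=(v_1,\dots,v_n)$ of numbers or vectors with mean $\bar v$, we obtain
\begin{equation}\label{eq:poisson}
(PZv)_i=(Zv)_i-h_i(v_i-\bar v).
\end{equation}
The walk is reversible exactly when $\mathcal L$, or equivalently $Z$, is symmetric. In that case $Z$ is positive semidefinite with kernel $\RR\one$, and we write $\|v\|_Z^2=\sum_{j,l}Z_{jl}\ip{v_j}{v_l}$. Define
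\begin{equation}\label{eq:d}
d_i=Z_{ii}-(1-2/n)h_i .
\end{equation}

\begin{lemma}\label{lm:balance}
The walk is balanced if and only if $Z$ is symmetric and $d_i$ does not depend on $i$. For doubly stochastic $P$, this holds if and only if $H_{ij}=H_{ji}$ for all $i,j$.
\end{lemma}
\begin{proof}
Let $e_j$ be the $j$th unit vector. First-step analysis and the return time formula give $(I-P)H_{\cdot j}=\one-e_j/\pi_j$. Thus $\mathcal LH_{\cdot j}=n(\pi-e_j)$, and
\begin{equation}\label{eq:H}
H_{ij}=n\big(Z_{jj}-Z_{ij}+(Z\pi)_i-(Z\pi)_j\big).
\end{equation}
Hence $\chi_i=n^2d_i+n\operatorname{tr}Z$, which proves the first claim. If $\pi$ is uniform, then $h_i=1$ and $H_{ij}-H_{ji}=n(Z_{jj}-Z_{ii}-Z_{ij}+Z_{ji})$. This vanishes for a balanced walk. Conversely, suppose that it vanishes for all $i,j$. Summing over $j$ shows that $Z_{ii}$ is constant, and then $Z_{ij}=Z_{ji}$.
\end{proof}

From now on we omit the index $k$, write $i=i_k$, and mark updated variables with $+$. For a function $\Phi$ of the variables and the position of the token, the \emph{drift} is
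\[
\cD\Phi=\EE[\Phi^{k+1}\mid i_0,\dots,i_k]-\Phi^k.
\]
Suppose that the walk is reversible and that $x=\bar s$. For a constant $c$, define
\begin{align}
W(s,i)&=\frac1{2n}\|s-e_i\otimes nx\|_Z^2+\frac n2(c-Z_{ii})\|x\|^2\label{eq:W1}\\
&=\frac1{2n}\|s\|_Z^2-\ip{x}{(Zs)_i}+\frac{cn}2\|x\|^2,\label{eq:W2}\\
U(s,i)&=W(s,i)-\frac1{2n}\sum_jh_j\|s_j\|^2.\notag
\end{align}
Up to scaling, the first term of \eqref{eq:W1} is the energy of the electrical flow that injects $s_j$ at each agent $j$ and drains at the token.

\begin{lemma}\label{lm:energy}
Let the walk be reversible. Suppose that the active agent makes an arbitrary change $s_i^+=s_i+\Delta$, $x^+=x+\Delta/n$. Then
\begin{align}
\cD W&=h_i\ip{x^+}{s_i^+-x^+}+(c-Z_{ii})\ip{\tfrac{x+x^+}2}{\Delta},\label{eq:DW}\\
\cD U&=h_i\ip{x}{s_i-x}+(c-d_i)\ip{\tfrac{x+x^+}2}{\Delta}.\label{eq:DU}
\end{align}
\end{lemma}
\begin{proof}
The change leaves $s-e_i\otimes nx$ fixed. By \eqref{eq:W1}, it increases $W$ by $\frac n2(c-Z_{ii})(\|x^+\|^2-\|x\|^2)$, which is the second term of \eqref{eq:DW}. The move of the token affects only the middle term of \eqref{eq:W2}. By \eqref{eq:poisson}, its expected effect is the first term of \eqref{eq:DW}. Finally, \eqref{eq:DU} follows from \eqref{eq:DW} and the identity
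\[
\ip{x^+}{s_i^+-x^+}-\ip{x}{s_i-x}=\Big(1-\frac2n\Big)\ip{\tfrac{x+x^+}2}{\Delta}+\frac{\|s_i^+\|^2-\|s_i\|^2}{2n}.\qedhere
\]
\end{proof}

On a balanced walk, the choice $c=d_i$ removes the last term of \eqref{eq:DU}. On any reversible walk, we can instead design the update to fit \eqref{eq:DW}. Choose $c>\max_iZ_{ii}$ and define the \emph{lags}
\begin{equation}\label{eq:lags}
\theta_i=(c-Z_{ii})/h_i>0.
\end{equation}
Then \eqref{eq:DW} reads
\begin{equation}\label{eq:DW2}
\cD W=h_i\ip{x^+}{s_i^++\theta_i\Delta-x^+}-\frac{h_i\theta_i}{2n}\|\Delta\|^2 .
\end{equation}
Monotonicity will control the first term if we require
\begin{equation}\label{eq:implicit}
s_i^++\theta_i\Delta=x^+-z/\beta,\qquad z\in A_i(x^+).
\end{equation}
Substituting $\Delta=n(x^+-x)$ and solving for $x^+$ gives the following method.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2: Lagged Walkman.} Choose $\beta>0$ and vectors $s_i^0$, for example zero. Set $x^0=\frac1n\sum_is_i^0$ and $\rho_i=1/(n\theta_i+n-1)$. At iteration $k$, agent $i=i_k$ computes
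\[
x^{k+1}=(I+\rho_iA_i/\beta)^{-1}\big(x^k+\rho_i(x^k-s_i^k)\big),\qquad s_i^{k+1}=s_i^k+n(x^{k+1}-x^k),
\]
and sends $x^{k+1}$ to agent $i_{k+1}$.
\smallskip\hrule\medskip

For symmetric $P$, the return time $R_i$ of the token to agent $i$ satisfies $\EE R_i^2=n+2n^2Z_{ii}$ \cite[Ch.~2]{aldous}. Given $c$ and $n$, each lag is thus determined by a local statistic. Agents that are visited more regularly must respond more slowly.

\section{Convergence}\label{sc:conv}
In the proofs we replace $A_i$ by $A_i/\beta$ and $z_i$ by $z_i/\beta$, so that $\beta=1$. Given a solution pair, we \emph{center} the variables: we subtract $x^\star$ from $x$ and $y_i$, $z_i^\star$ from the outputs of $A_i$, and $x^\star-z_i^\star$ from $s_i$. Both algorithms keep their form, and $x=\bar s$ still holds. The centered operators satisfy $0\in A_i(0)$, so $\ip yz\ge0$ whenever $z\in A_i(y)$.

\begin{lemma}\label{lm:fejer}
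Let $\cT_1,\dots,\cT_n$ be Lipschitz maps of $\RR^N$ whose set $\Xi$ of common fixed points is nonempty, and let $\xi^{k+1}=\cT_{i_k}\xi^k$. Suppose that $\Phi(\xi,\xi^\star,i)$ is continuous on $\RR^N\times\Xi\times V$ and vanishes at $\xi=\xi^\star$. Suppose also that, for some $c_0>0$ and all $\xi^\star\in\Xi$,
\[
\Phi\ge c_0\|\xi-\xi^\star\|^2,\qquad\cD\Phi\le-c_0\|\xi^+-\xi\|^2 .
\]
Then $\xi^k$ converges almost surely and in $L^1$ to a random point of $\Xi$.
\end{lemma}
The proof is in Appendix \ref{ap:fejer}.

\begin{lemma}\label{lm:lower}
Let the walk be balanced, and let $c$ be the common value of the $d_i$. Then $U(s,i)\ge-\frac14\sum_jh_j\|s_j\|^2$ for all $s$ and $i$.
\end{lemma}
\begin{proof}
Start an auxiliary process at $(s,i)$ in which every visited agent sets its vector to zero. By \eqref{eq:DU}, the function $U+\frac14\sum_jh_j\|s_j\|^2$ has drift
\[
h_i\big(\ip x{s_i-x}-\tfrac14\|s_i\|^2\big)=-h_i\|x-s_i/2\|^2\le0 .
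\]
It is therefore a bounded supermartingale, and it equals zero once all agents have been visited. Hence its initial value is nonnegative.
\end{proof}

\begin{theorem}\label{th:conv}
Let the walk be balanced and let \eqref{eq:prob} have a solution. For every $\beta>0$ and every initialization of Algorithm 1, there is almost surely a solution pair such that $x^k\to x^\star$, $y_i^k\to x^\star$ and $z_i^k\to z_i^\star$ for all $i$.
\end{theorem}
\begin{proof}
Once agent $j$ has been visited, $z_j\in A_j(y_j)$. By the strong Markov property, we may assume that this holds for all $j$ from the start. The state is then described by $u_j=y_j+z_j$, since $y_j=(I+A_j)^{-1}u_j$ and $s_j=2y_j-u_j$. Update \eqref{eq:walkman} becomes
\[
u_i^+=u_i+\delta,\qquad\delta=x-y_i .
\]
These maps are Lipschitz. At a common fixed point all $y_i$ equal $x=\bar y-\bar z$. So the common fixed points correspond exactly to the solution pairs.

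Center at any solution pair, take $c$ as in Lemma \ref{lm:lower}, and put $\Phi=U+\frac12\sum_jh_j\|u_j\|^2$. Monotonicity gives $\|s_j\|\le\|u_j\|$. Lemma \ref{lm:lower} then yields
\begin{equation}\label{eq:Philow}
\Phi\ge\frac14\sum_jh_j\|u_j\|^2 .
\end{equation}
Next, $\ip x{s_i-x}=-\ip{y_i+\delta}{z_i+\delta}=-\ip{y_i}{z_i}-\ip{u_i}\delta-\|\delta\|^2$. We also have $\frac12(\|u_i^+\|^2-\|u_i\|^2)=\ip{u_i}\delta+\frac12\|\delta\|^2$. By \eqref{eq:DU},
\begin{equation}\label{eq:DPhi}
\cD\Phi=-h_i\ip{y_i}{z_i}-\frac{h_i}2\|\delta\|^2 .
\end{equation}
Since $\ip{y_i}{z_i}\ge0$, Lemma \ref{lm:fejer} applies with $\xi=u$.
\end{proof}

\begin{theorem}\label{th:lag}
Let the walk be reversible and let \eqref{eq:prob} have a solution. Run Algorithm 2 with the lags \eqref{eq:lags}, any $\beta>0$ and any initialization. Almost surely, there is a solution pair such that $x^k\to x^\star$ and $s_i^k\to x^\star-z_i^\star/\beta$ for all $i$.
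\end{theorem}
\begin{proof}
The updates are Lipschitz in $s$. By \eqref{eq:implicit}, their common fixed points correspond exactly to the solution pairs. Center at one of them. From \eqref{eq:DW2} and \eqref{eq:implicit},
\begin{equation}\label{eq:DW3}
\cD W=-h_i\ip{x^+}z-\frac{h_i\theta_i}{2n}\|\Delta\|^2,\qquad\ip{x^+}z\ge0 .
\end{equation}
Both terms of \eqref{eq:W1} are nonnegative. If both vanish, then $x=0$ and all $s_j$ are equal, so $s=0$. Thus $W(\cdot,i)$ is a positive definite quadratic form. Lemma \ref{lm:fejer} applies with $\xi=s$ and $\Phi=W$.
\end{proof}

\section{Divergence on Unbalanced Walks}\label{sc:div}
The walk is now arbitrary. The main computation holds for a whole class of methods, which we describe by their action on linear operators $A_j=\beta q_j$.

\begin{definition}\label{df:rule}
In a \emph{running-sum method}, agent $j$ stores a finite list $\xi_j$ of vectors and contributes $s_j=C_j(q_j)\xi_j$ to the token $x=\bar s$. When visited, it performs
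\[
\xi_j^+=F_j(q_j)\xi_j+B_j(q_j)x .
\]
Its \emph{rule} $(F_j,B_j,C_j)$ consists of a square matrix, a column and a row of real rational functions with no pole at $0$. We require that $I-F_j(0)$ be invertible and that
\begin{equation}\label{eq:gain}
C_j(q)(I-F_j(q))^{-1}B_j(q)=1-q .
\end{equation}
The \emph{delay} of the rule is the function $\tau_j=C_j(I-F_j)^{-2}B_j$.
\end{definition}
Condition \eqref{eq:gain} says that an agent at rest contributes $x-A_jx/\beta$, so that equilibria solve \eqref{eq:prob}. The class contains Algorithms 1 and 2, the gradient version of Walkman in \cite{walkman}, Finito \cite{finito}, and their relaxed and optimistic versions.

Put $w_j=C_j(I-F_j)^{-1}\xi_j$. By \eqref{eq:gain}, the active agent satisfies
\begin{equation}\label{eq:w}
w_i^+-w_i=(1-q_i)x-s_i,
\end{equation}
and an agent at rest has $w_j=\tau_j(q_j)x$. For Algorithm 1 we can take $\xi_j=y_j$, with $F=q/(1+q)$, $B=1/(1+q)$ and $C=1-q$. For Algorithm 2 we take $\xi_j=s_j$, and \eqref{eq:implicit} reads $\big(1+\theta_i-\frac{1-q_i}n\big)\Delta=(1-q_i)x-s_i$. The two delays are, respectively,
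\begin{equation}\label{eq:delays}
\tau_j(q)=1-q^2\qquad\text{and}\qquad\tau_j(q)=\Big(1+\theta_j-\frac{1-q}n\Big)(1-q).
\end{equation}

We identify $\RR^4$ with the quaternions $\HH$, with units $\mathbf i,\mathbf j,\mathbf k$, and let $q_j$ be left multiplication by a small quaternion. Since $\ip{qv}v=\re(q)|v|^2$ and $|qv|=|q||v|$, this operator is monotone when $\re q_j\ge0$ and strongly monotone when $\re q_j>0$. Quaternions let us treat noncommuting operators as scalars. We take
\begin{equation}\label{eq:q}
q_j=a_j+b,\qquad\re a_j=0,\qquad\sum_ja_j=0 .
\end{equation}
When $b=0$, each $x\in\HH$ is the token of exactly one equilibrium, which we denote by $\xi(x)$.

\begin{lemma}\label{lm:M}
Let $K=PZ$, and define
\[
M(\xi,i)=\sum_j\Big[h_jw_j+\Big(K_{jj}+\frac{(Kq)_j}n\Big)s_j\Big]-(Zs)_i-(Zq)_i\,x .
\]
Then
\begin{equation}\label{eq:DM}
\cD M=-h_i\,b\,x .
\end{equation}
When $b=0$, we have $M(\xi(x),i)=Tx$ for a quaternion $T$ that does not depend on $i$ or $x$. As $a\to0$,
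\begin{equation}\label{eq:ImT}
\im T=-\sum_j\big(d_j-h_j\tau_j'(0)\big)a_j-\frac1n\sum_{j,l}Z_{jl}\im(a_la_j)+O(\|a\|^3).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta=s_i^+-s_i$. By \eqref{eq:poisson},
\[
\cD[(Zs)_i]=K_{ii}\Delta-h_i(s_i-x),\qquad\cD[(Zq)_ix]=\tfrac1n(Kq)_i\Delta-h_i(q_i-b)x .
\]
The terms in $\Delta$ cancel in $\cD M$. Adding $h_i$ times \eqref{eq:w} to the remaining terms gives \eqref{eq:DM}.

At $\xi(x)$ we have $s_j=(1-a_j)x$, so $(Zs)_i+(Za)_ix=0$. Therefore
\[
T=\sum_j\Big[h_j\tau_j(a_j)+\Big(K_{jj}+\frac{(Ka)_j}n\Big)(1-a_j)\Big].
\]
By \eqref{eq:poisson}, $K_{jj}=Z_{jj}-(1-1/n)h_j$ and $(Ka)_j=(Za)_j-h_ja_j$. Also $\sum_j(Za)_j=0$. Finally, $a_j^2$ is real, so $\im\tau_j(a_j)=\tau_j'(0)a_j+O(|a_j|^3)$. Substitution gives \eqref{eq:ImT}.
\end{proof}

\begin{lemma}\label{lm:choice}
Suppose that $Z$ is not symmetric, or that $g_j=d_j-h_j\tau_j'(0)$ depends on $j$. Then there are arbitrarily small $a$ as in \eqref{eq:q} for which $T\ne0$ and some quaternion $b_0$ satisfies
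\[
\re b_0>0,\qquad\re(b_0T^{-1})<0 .
\]
If $g_j$ depends on $j$, then all $a_j$ and $b_0$ can be taken in $\mathbb C=\RR+\RR\mathbf i$.
\end{lemma}
\begin{proof}
If $g$ is not constant, take $a_j=t(g_j-\bar g)\mathbf i$. Then \eqref{eq:ImT} gives $\im T=-t\,\mathbf i\sum_j(g_j-\bar g)^2+O(t^3)$, and $T\in\mathbb C$.

If $g$ is constant, the first sum in \eqref{eq:ImT} vanishes. Since $Z\one=Z\tran\one=0$ and $Z\ne Z\tran$, there are real vectors $\alpha,\alpha'$ with zero sums such that $\alpha\tran Z\alpha'\ne(\alpha')\tran Z\alpha$. Take $a_j=t(\alpha_j\mathbf i+\alpha_j'\mathbf j)$. Then
\[
\im T=\frac{t^2}n\big(\alpha\tran Z\alpha'-(\alpha')\tran Z\alpha\big)\mathbf k+O(t^3).
\]
In both cases $\im T\neq0$ for small $t>0$. Put $b_0=\kappa-\im T$ with $\kappa>0$. Then $|T|^2\re(b_0T^{-1})=\kappa\re T-|\im T|^2$, which is negative for small $\kappa$.
\end{proof}

\begin{theorem}\label{th:div}
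Suppose that the walk is not balanced, and let $\beta,L>0$. There are strongly monotone, $L$-Lipschitz affine operators on $\RR^4$ for which Algorithm 1, started from $y_i^0=z_i^0=0$, satisfies
\[
\liminf_{k\to\infty}\frac1k\ln\|x^k\|>0\qquad\text{almost surely}.
\]
If the walk is reversible, the example can be taken in $\RR^2$, as a strongly convex--concave quadratic game with one scalar per player.
\end{theorem}
\begin{proof}
Walkman has $\tau_j'(0)=0$ by \eqref{eq:delays}. So Lemma \ref{lm:choice} applies, by Lemma \ref{lm:balance}. Fix $a$ and $b_0$ from it, with $|a_j|<\min\{\frac1{8n},\frac L\beta\}$. Let $b=\varepsilon b_0$, where $\varepsilon>0$ is small enough that the $q_j$ obey the same bound and that $\gamma:=8n|b|\le\frac1{2n}$. Below, the constants in $O(\cdot)$ do not depend on $\varepsilon$, on $k$ or on the path.

Take $A_j(v)=\beta(q_jv-b)$, for which $x^\star=1$ and $z_j^\star=\beta a_j$. After scaling and centering, $y_j^0=-1$ and $z_j=q_j'y_j$. Here $q_j'=a_j$ until agent $j$ is first visited, and $q_j'=q_j$ afterwards.

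\emph{Step 1: the agents stay close to consensus.} We claim that, on every path and at all times,
\begin{equation}\label{eq:cone}
y_j\ne0\quad\text{and}\quad|y_l-y_j|\le\gamma|y_j|\qquad\text{for all }j,l .
\end{equation}
This holds initially. Suppose that it holds now, and fix $j\ne i$. We have
\begin{align*}
x-y_j&=\frac1n\sum_{l\ne j}(1-q_l')(y_l-y_j)-\Big(\frac1n\sum_lq_l'\Big)y_j,\\
(1+q_i)(y_i^+-y_j)&=(x-y_j)+q_i'(y_i-y_j)+(q_i'-q_i)y_j .
\end{align*}
Both $|\frac1n\sum_lq_l'|$ and $|q_i'-q_i|$ are at most $|b|$, and $|1+q_i|\ge1$. Hence
\[
|y_i^+-y_j|\le\Big[\Big(1-\frac1n+\frac1{4n}\Big)\gamma+2|b|\Big]|y_j|=\Big(1-\frac1{2n}\Big)\gamma|y_j| .
\]
In particular $|y_i^+|\ge(1-\frac1{2n})|y_j|$, so also $|y_i^+-y_j|\le\gamma|y_i^+|$. The other pairs are unchanged, and \eqref{eq:cone} follows.

\emph{Step 2: growth.} Consider the times after all agents have been visited, when Lemma \ref{lm:M} applies. By Step 1, $x^k\ne0$, and both $y_j^k$ and $x^{k+1}$ equal $(1+O(\varepsilon))x^k$. The coefficients of $M$ are smooth in $b$, so $M^k=(T+O(\varepsilon))x^k$. Thus $\omega_k=(M^{k+1}-M^k)(M^k)^{-1}$ is $O(\varepsilon)$. By \eqref{eq:DM}, its conditional mean is $-h_ibT^{-1}+O(\varepsilon^2)$. Since $\ln|M^{k+1}|-\ln|M^k|=\ln|1+\omega_k|=\re\omega_k+O(\varepsilon^2)$, we obtain
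\[
\cD\ln|M|=-\varepsilon h_i\re(b_0T^{-1})+O(\varepsilon^2).
\]
For small $\varepsilon$ this is bounded below by a positive constant. The increments of $\ln|M^k|$ are bounded, so the strong law for martingales gives $\liminf_k k^{-1}\ln|M^k|>0$ almost surely. The same then holds for $x^k$.

If the walk is reversible, then $d$ is not constant, and the construction stays in $\mathbb C$. Multiplication by $\mu+\alpha\mathbf i$ is the operator of the game $\frac\mu2v^2-\alpha vw-\frac\mu2w^2$. The constant term of $A_j$ adds a linear function to that game.
\end{proof}

\begin{theorem}\label{th:class}
Consider a running-sum method. Suppose that, for all monotone linear operators on $\RR^4$ of sufficiently small norm, it converges in $L^1$ to an equilibrium from every initial state and starting agent. Then the walk is reversible, and $d_j-h_j\tau_j'(0)$ does not depend on $j$. In particular:
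\begin{enumerate}
\item if $P$ is doubly stochastic and all agents use the same rule, then $H_{ij}=H_{ji}$ for all $i,j$;
\item if the method is Algorithm 2 with some positive lags, then these lags have the form \eqref{eq:lags}.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that the conclusion fails. Take $a$ and $b_0$ from Lemma \ref{lm:choice}, and let $b=\varepsilon b_0$ with $\varepsilon\ge0$. The vector $m^k=(\EE[\xi^k1_{\{i_k=i\}}])_{i\in V}$ obeys a linear recursion $m^{k+1}=\mathcal A_\varepsilon m^k$, where $\mathcal A_\varepsilon$ is smooth in $\varepsilon$. The possible initial vectors span the whole space.

For $\varepsilon=0$, the four-dimensional space $\mathcal E=\{(\pi_i\xi(x))_{i\in V}:x\in\HH\}$ consists of fixed vectors. By the assumed convergence and the ergodic theorem, the Ces\`aro means of every orbit converge to a point of $\mathcal E$. Hence $1$ is a semisimple eigenvalue of $\mathcal A_0$ with eigenspace $\mathcal E$. For small $\varepsilon$, the spectral projection then gives a four-dimensional invariant subspace $\mathcal E_\varepsilon$ of $\mathcal A_\varepsilon$ within $O(\varepsilon)$ of $\mathcal E$.

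Let $\bar M(m)=\sum_iM(m_i,i)$. For $\varepsilon=0$, this map acts on $\mathcal E$ as $x\mapsto Tx$. For small $\varepsilon$, it therefore identifies $\mathcal E_\varepsilon$ with $\HH$. By \eqref{eq:DM} and $\sum_i\pi_ih_i=1$, the map $\mathcal A_\varepsilon$ acts in this coordinate as $1-\varepsilon b_0T^{-1}+O(\varepsilon^2)$. For small $\varepsilon>0$, it expands every nonzero vector by a factor bounded away from one. Thus some $m^k$ is unbounded, which contradicts convergence in $L^1$.

Statement 1) now follows from Lemma \ref{lm:balance}. For 2), equations \eqref{eq:d} and \eqref{eq:delays} give $d_j-h_j\tau_j'(0)=Z_{jj}+h_j\theta_j$.
\end{proof}

\section{Linear Convergence for Strongly Monotone Problems}\label{sc:rate}
\begin{assumption}\label{as:strong}
The matrix $P$ is symmetric. Each $A_i:\RR^p\to\RR^p$ satisfies, for all $v,w$,
\[
\ip{A_iv-A_iw}{v-w}\ge\max\big\{\mu\|v-w\|^2,\ \ell^{-1}\|A_iv-A_iw\|^2\big\},
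\]
where $0<\mu\le\ell$. We write $Q=\ell/\mu$.
\end{assumption}
A $\mu$-strongly monotone, $L$-Lipschitz operator satisfies this inequality with $\ell=L^2/\mu$. If it is a gradient, one can take $\ell=L$. Let $\sigma(v)=\frac1n\sum_j\|v_j\|^2$. Write $u_j=y_j+z_j/\beta$, and let $u^\star$ and $s^\star$ be the values of $u$ and $s$ at the unique solution pair.

\begin{theorem}\label{th:rate}
Let Assumption \ref{as:strong} hold.
\begin{enumerate}
\item If the walk is balanced, Algorithm 1 with $\beta=\sqrt{\mu\ell}$ and $z_i^0=A_i(y_i^0)$ satisfies
\[
\EE\|x^k-x^\star\|^2\le\frac{13\thit}n\Big(1-\frac1{26\thit\sqrt Q}\Big)^k\sigma(u^0-u^\star).
\]
\item Whether or not the walk is balanced, Algorithm 2 with $c=2\thit/n$ and $\beta=\sqrt{\mu\ell\,\trel/\thit}$ satisfies
\[
\EE\|x^k-x^\star\|^2\le8\Big(1-\frac1{4\thit+8\sqrt{Q\,\thit\trel}}\Big)^k\sigma(s^0-s^\star).
\]
\end{enumerate}
\end{theorem}
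\begin{proof}
Scale and center the variables. Here $h_i=1$. By \eqref{eq:H}, $Z_{jj}=n^{-2}\sum_iH_{ij}\le\thit/n$. Hence $\frac12\le\trel=\|Z\|\le\operatorname{tr}Z\le\thit$. The mean return time is $n$, so $\thit\ge n-1$. We will use $\|x\|^2\le\sigma(s)$ and
\begin{equation}\label{eq:upper}
\frac1{2n}\|s-e_i\otimes nx\|_Z^2\le\frac1n\|s\|_Z^2+nZ_{ii}\|x\|^2\le\trel\,\sigma(s)+\thit\|x\|^2 .
\end{equation}
For a family $v$ in which only the active agent's entry changes, put $G(v,i)=\frac1n\sum_j(H_{ij}+1)\|v_j\|^2$. The sum $\sum_lP_{il}(H_{lj}+1)$ equals $H_{ij}$ for $j\ne i$ and $n$ for $j=i$. Therefore
\begin{equation}\label{eq:G}
\cD G(v,\cdot)=\|v_i^+\|^2-\sigma(v),\qquad0\le G(v,i)\le2\thit\,\sigma(v).
\end{equation}

1) Let $\alpha=Q^{-1/2}\le1$. Assumption \ref{as:strong} gives $\ip{y_i}{z_i}\ge\alpha\max\{\|y_i\|^2,\|z_i\|^2\}\ge\frac\alpha4\|u_i\|^2$. Since $u_i^+=u_i+\delta$, equation \eqref{eq:DPhi} yields $\cD\Phi\le-\frac\alpha8\|u_i^+\|^2$. So $\Psi=\Phi+\frac\alpha8G(u,\cdot)$ satisfies $\cD\Psi\le-\frac\alpha8\sigma(u)$.

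The constant in $\Phi$ is $c=d_i\le Z_{ii}$, and $\sigma(s)\le\sigma(u)$. By \eqref{eq:upper}, $\Phi\le(2\thit+n/2)\sigma(u)\le3\thit\sigma(u)$. Together with \eqref{eq:Philow}, this gives $\frac n4\sigma(u)\le\Psi\le\frac{13}4\thit\sigma(u)$. The first bound follows.

2) Put $\alpha_1=\mu/\beta$ and $\alpha_2=\beta/\ell$. Then
\[
\alpha_2\le\min\{\alpha_1,1\},\qquad\alpha_1\le2\thit,\qquad\frac{\thit}{\alpha_1}=\frac{\trel}{\alpha_2}=\sqrt{Q\,\thit\trel}.
\]
By \eqref{eq:DW3} and Assumption \ref{as:strong}, $\cD W\le-\frac{\alpha_1}2\|x^+\|^2-\frac{\alpha_2}2\|z\|^2$. Equation \eqref{eq:implicit} says that $(1+\theta_i)s_i^+=\theta_is_i+(x^+-z)$. Convexity of the squared norm gives
\[
\theta_i(\|s_i^+\|^2-\|s_i\|^2)\le\|x^+-z\|^2-\|s_i^+\|^2 .
\]
By \eqref{eq:G} and $\thit\le n\theta_j\le2\thit$, the function $G'=G(s,\cdot)+\sum_j\theta_j\|s_j\|^2$ satisfies
\[
\cD G'\le2\|x^+\|^2+2\|z\|^2-\sigma(s),\qquad G'\le4\thit\,\sigma(s).
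\]
Set $\Psi=W+\frac{\alpha_1}4\|x\|^2+\frac{\alpha_2}8G'$. Combining these estimates with \eqref{eq:upper}, we get
\begin{align*}
\cD\Psi&\le-\frac{\alpha_1}4\|x\|^2-\frac{\alpha_2}8\sigma(s),\\
\frac{\thit}2\|x\|^2\le\Psi&\le\Big(2\thit+\frac{\alpha_1}4\Big)\|x\|^2+\Big(\trel+\frac{\alpha_2\thit}2\Big)\sigma(s)\le4\thit\,\sigma(s).
\end{align*}
Comparing coefficients shows that $\cD\Psi\le-\Psi/(4\thit+8\sqrt{Q\,\thit\trel})$. The second bound follows.
\end{proof}

\section{Communication Analysis}\label{sc:comm}
\subsection{Communication comparisons}
Each iteration sends one vector over at most one link, so Theorem \ref{th:rate} gives the last two rows of Table \ref{tb:cost}. For symmetric $P$ we have $\trel\le\thit\le t_{\rm cov}$. Equation \eqref{eq:H} also gives $H_{ij}+H_{ji}=n\|e_i-e_j\|_Z^2\le2n\trel$. Up to a constant, the cost of Algorithm 2 is therefore never larger than the Douglas--Rachford or Point-SAGA entry.

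On an expander the cost is $O(n+\sqrt{nQ})$, which is the rate of Point-SAGA with free independent sampling. On the three-dimensional torus, $\thit=\Theta(n)$, $\trel=\Theta(n^{2/3})$ and $t_{\rm cov}=\Theta(n\ln n)$ \cite{aldous}. The cost there is $O(n+n^{5/6}\sqrt Q)$, against $O(n\ln(n)\sqrt Q)$ and $O(n^{5/3}+n^{7/6}\sqrt Q)$ for the two baselines. This does not conflict with the lower bound of \cite{even}, which constrains only the average of the local functions.

\subsection{Balance on different graphs}
\noindent\textbf{Example 1 (Independent sampling).} If $P_{ij}=\pi_j$, then $H_{ij}=1/\pi_j$ for $i\ne j$, and $\chi_i=\sum_j1/\pi_j$. The walk is balanced for every $\pi$, in agreement with \cite{iutzeler,combettes}.

\smallskip
\noindent\textbf{Example 2 (Vertex-transitive graphs).} For the simple or lazy random walk, $Z$ is symmetric and invariant under automorphisms, so the walk is balanced. On the cycle, Walkman thus converges for every penalty and needs $O(n^2\sqrt Q)$ communications per digit under Assumption \ref{as:strong}. The bound stated in \cite{walkman} for least squares on this graph is $O(n^5\ln^3n)$. Passing the token around the same cycle in one direction visits the agents much faster. For $n\ge3$, however, that walk is not reversible, and Theorem \ref{th:div} applies.

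\smallskip
\noindent\textbf{Example 3 (Networks with a leaf).} Let $n\ge3$, and let agent $i$ have the single neighbor $j$. All paths to and from $i$ pass through $j$, so
\[
\chi_i-\chi_j=(n-2)\Big(H_{ij}+H_{ji}-\frac1{\pi_i}+\frac1{\pi_j}\Big).
\]
This is positive, because a commute takes at least the mean return time $1/\pi_i$. No walk on such a network is balanced. For the simple random walk on a path with three agents, $\chi=(8,6,8)$.

\smallskip
More generally, a linear program decides whether a network supports a suitable doubly stochastic walk. For edge weights $\nu$, let $\nu(\partial S)$ denote the total weight of the edges leaving a set $S$.

\begin{proposition}\label{pr:design}
An undirected network with $n\ge3$ agents supports a balanced doubly stochastic walk, with holding allowed, if and only if it has edge weights $\nu\ge0$ such that
\begin{equation}\label{eq:LP}
\nu(\partial\{i\})=2-\frac2n\quad(i\in V),\qquad\nu(\partial S)>2-\frac{2|S|}n\quad(2\le|S|\le n-1).
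\end{equation}
Every $m$-regular, $m$-edge-connected network qualifies. No network with a cut vertex does.
\end{proposition}
The proof is in Appendix \ref{ap:design}. It uses the relation between resistance curvature and random spanning trees developed by Devriendt and Lambiotte \cite{devriendt}.

\section{Conclusion}
Walkman solves all monotone inclusions exactly when its walk is balanced. For doubly stochastic walks this means symmetric hitting times, and no running-sum method with a common rule works on any further such walk. On every reversible walk, lags computed from the diagonal of $Z$ restore convergence for all penalties. On irreversible walks, no running-sum method can do so.

\appendices
\section{Proof of Lemma \ref{lm:fejer}}\label{ap:fejer}
For each $\xi^\star\in\Xi$, the sequence $\Phi(\xi^k,\xi^\star,i_k)$ is a nonnegative supermartingale, so it converges almost surely. It follows that $(\xi^k)$ is almost surely bounded and is bounded in $L^2$. The drift bound gives $\sum_k\EE\|\xi^{k+1}-\xi^k\|^2<\infty$.

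Fix an agent $j$. By irreducibility there is $p_0>0$ such that, given the past up to time $k$, the walk is at $j$ at some time $k+t$ with $0\le t<n$ with probability at least $p_0$. On this event, the Lipschitz property gives
\[
\|\cT_j\xi^k-\xi^k\|\le\|\xi^{k+t+1}-\xi^{k+t}\|+C\|\xi^{k+t}-\xi^k\|
\]
for a constant $C$. The left side is determined at time $k$. Hence
\[
p_0\,\EE\|\cT_j\xi^k-\xi^k\|^2\le C'\sum_{t=0}^{n-1}\EE\|\xi^{k+t+1}-\xi^{k+t}\|^2,
\]
which is summable in $k$. Almost surely, then, $\cT_j\xi^k-\xi^k\to0$ for all $j$, and every cluster point lies in $\Xi$.

Almost surely, $\Phi(\xi^k,\xi^\star,i_k)$ converges for all $\xi^\star$ in a countable dense subset of $\Xi$. By uniform continuity on compact sets, it then converges for all $\xi^\star\in\Xi$. If $\xi^\star$ is a cluster point, the limit is zero, and so $\xi^k\to\xi^\star$. Boundedness in $L^2$ gives convergence in $L^1$.\hfill$\square$

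\section{Proof of Proposition \ref{pr:design}}\label{ap:design}
We use three known facts about a connected graph.
\begin{enumerate}
\item[(a)] Choose a spanning tree with probability proportional to the product of positive edge conductances. It contains each edge with probability equal to the conductance of that edge times the effective resistance between its ends (Kirchhoff's formula).
\item[(b)] Let $\nu(S)$ be the weight of the edges inside $S$. The spanning tree polytope is given by $\nu\ge0$, $\nu(V)=n-1$, and $\nu(S)\le|S|-1$ for nonempty $S$ \cite{edmonds}.
\item[(c)] Every point in the relative interior of this polytope is the vector of edge probabilities in (a) for some positive conductances \cite{asadpour}.
\end{enumerate}

Let $P$ be symmetric, and use the conductances $P_{ij}$ on its support. The effective resistances are $Z_{ii}+Z_{jj}-2Z_{ij}$. By (a) and \eqref{eq:poisson}, the edge probabilities $\nu$ satisfy
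\[
\nu(\partial\{i\})=\sum_jP_{ij}(Z_{ii}+Z_{jj}-2Z_{ij})=2-\frac2n-\sum_jP_{ij}(Z_{ii}-Z_{jj}).
\]
Harmonic functions of an irreducible chain are constant. So the walk is balanced exactly when the equalities in \eqref{eq:LP} hold. For any weights satisfying these equalities, $2\nu(S)+\nu(\partial S)=|S|(2-2/n)$. Thus $\nu(V)=n-1$, and the inequalities in \eqref{eq:LP} are equivalent to $\nu(S)<|S|-1$.

Suppose that a doubly stochastic walk is balanced. Then $P$ is symmetric. A cut vertex has degree at least two in every spanning tree, so the support of $P$ has none. Hence, for $2\le|S|\le n-1$, two vertices of $S$ are joined by a path whose interior is nonempty and lies outside $S$. A spanning tree containing this path has at most $|S|-2$ edges inside $S$. That tree has positive probability, so $\nu(S)<|S|-1$.

Conversely, let $\nu$ satisfy \eqref{eq:LP}. Its support is connected. By (b), $\nu$ lies in the relative interior of the spanning tree polytope of that support. Take the conductances given by (c), scale them so that their sum at each vertex is at most one, and complete them to a symmetric stochastic matrix by holding. This walk is balanced.

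Finally, in an $m$-regular, $m$-edge-connected network, the constant weights $(2-2/n)/m$ satisfy \eqref{eq:LP}.\hfill$\square$

\end{document}
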